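# Asymptotically Exact Bounds on the Size of Balls over Permutations with the Infinity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartz and Vontobel determined the size of a ball of radius $r=\rho(n-1)$ in $S_n$, under the infinity metric, to within $0.029$ bits per symbol. We give upper and lower bounds on the size itself whose ratio is $1+O(\ln r/r)$ as $r\to\infty$, uniformly in $n>r$. The bounds involve two functions of $(2r+1)/(2n)$, defined through an integral equation, and the growth rate $\mu_r$ of balls of fixed radius $r$. The growth rate is not needed when $r/\sqrt n\to\infty$. For fixed $\rho$ the ratio is $1+O(1/n)$, and for $\rho\ge 1/2$ both functions are found in closed form. We also prove that $\mu_r=(2r+1+\gamma)/e+O(1/r)$ for an explicit constant $\gamma\approx1.276$.

**Index Terms:** Fredholm determinant, infinity metric, permanent, permutation, rank modulation, stable polynomial.

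## I. Introduction

Packing and covering arguments compare the size of a space with the size of a ball. The resulting bounds on codes can be evaluated only as accurately as the ball can be counted.

In rank modulation [2], data is stored in the relative order of the charges of $n$ memory cells. Bounded noise moves each rank by a bounded amount, which leads to the infinity metric on permutations. Both error-correcting codes [3] and covering codes [4] have been studied in this metric. Its balls consist of permutations of limited displacement, and their sizes are permanents of band matrices.

Two regimes have been treated separately. For a fixed radius $r$, a transfer matrix shows that the size grows like $\mu_r^n$ [5], [7]. For a radius proportional to $n$, Schwartz and Vontobel [1] obtained lower bounds within a factor $2^{0.029n+o(n)}$ of the upper bounds.

Our goal is a single estimate that covers both regimes and everything between them, with a relative error that vanishes whenever $r\to\infty$. We expand the permanent one row at a time and follow the resulting stable polynomials near a trajectory supplied by matrix scaling. The main point is that this recursion forgets its past at an exponential rate, on a time scale of $r$ steps.

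Section II fixes notation, and Section III states the known and the new results. Section IV discusses related work and the tools that we borrow. Section V derives the new bounds, with the longer proofs placed in the appendices. Section VI concludes.

## II. Notation

Let $[n]\triangleq\{1,\dots,n\}$, and let $d(f,g)\triangleq\max_i|f(i)-g(i)|$ for $f,g\in S_n$. All balls of radius $r$ have the same size,
$$|B_{r,n}|=\operatorname{per}(A_{r,n}),$$
where $A_{r,n}=(a_{ij})$ has $a_{ij}=1$ if $|i-j|\le r$ and $a_{ij}=0$ otherwise. Throughout, $1\le r<n$ and
$$k\triangleq r+1,\qquad w\triangleq2r+1,\qquad \varrho\triangleq\frac{w}{2n},\qquad \mu_r\triangleq\lim_{n\to\infty}|B_{r,n}|^{1/n}.$$

We use the following conventions.

- The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants are absolute, except when $\rho$ is declared fixed.
- $\|\cdot\|$ is the maximum norm of a vector, or the maximum absolute row sum of a matrix.
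- $\mathbf 1_J$ is the indicator vector of $J$, and $\partial_v\triangleq\sum_jv_j\,\partial/\partial z_j$.
- For a symmetric stochastic matrix or integral operator $Q$, $\det'(I-Q^2)$ is the (Fredholm) determinant of $I-Q^2$ on the vectors of mean zero.

**Definition 1.** For $0<\rho<1$, let $u_\rho$ be the positive continuous function on $[0,1]$ satisfying
$$u_\rho(x)\int_{[0,1]\cap[x-\rho,\,x+\rho]}u_\rho(y)\,dy=1 .\tag{1}$$
It exists and is unique by Lemma 9. Let $Q_\rho$ be the operator with kernel $u_\rho(x)u_\rho(y)1_{|x-y|\le\rho}$, and put
$$E(\rho)\triangleq-2\int_0^1\ln u_\rho,\qquad D(\rho)\triangleq{\det}'(I-Q_\rho^2),\qquad \Psi(r,n)\triangleq\frac{n!\,e^{nE(\varrho)}}{\sqrt{D(\varrho)}}.$$

We also use the rescaled function $U_L(x)\triangleq\sqrt\rho\,u_\rho(\rho x)$, where $L=1/\rho$. It solves the analogue of (1) on $[0,L]$ with half-width $1$.

## III. Results

**Definition 2.** The *gap* between bounds $\varphi\le|B_{r,n}|\le\Phi$ is $\frac1n\log_2(\Phi/\varphi)$ bits per symbol. The asymptotic gap of [1] is its upper limit along $r=\rho(n-1)$.

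### A. Gap Based on Known Bounds

**Theorem 3 ([1], [5], [6]).** For every fixed $0<\rho<1$ there are explicit bounds with asymptotic gap at most $0.029$. For every $r$, it holds that $w/e\le\mu_r\le(w!)^{1/w}$.

The two bounds on $\mu_r$ differ by $\Theta(\ln w)$.

### B. Gap Based on New Bounds

**Theorem 4.** For all $1\le r<n$,
$$|B_{r,n}|=\Psi(r,n)\cdot e^{O(n/r^2)}.$$

The gap is therefore $O(r^{-2})$ bits per symbol. For fixed $\rho$, the upper and lower bounds have ratio $1+O(1/n)$. When $r=O(\sqrt n)$, the error in Theorem 4 need not tend to zero. Our main result accounts for this error by one number per radius.

**Theorem 5.** Define
$$\gamma\triangleq-\frac1\pi\int_0^\infty\ln\Big(1-\frac{\sin^2x}{x^2}\Big)dx\approx1.276,\qquad \kappa_r\triangleq\ln\mu_r-\ln\frac we-\frac\gamma w .$$

(a) We have $\kappa_r=O(r^{-2})$. Equivalently, $\mu_r=(2r+1+\gamma)/e+O(1/r)$.

(b) For all $1\le r<n$,
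$$|B_{r,n}|=\Psi(r,n)\,e^{n\kappa_r}\cdot e^{O(\ln w/w)}.$$

(c) There are absolute constants $\beta$ and $C_0,K>0$ such that, for all $n\ge Kw\ln w$,
$$|B_{r,n}|=C_0\sqrt w\,e^{-\beta w}\mu_r^n\cdot e^{O(\ln w/w)}.$$

**Theorem 6.** For $\frac12\le\rho<1$, let $T$ be the positive root of $e^T+\frac{2\rho-1}{1-\rho}T=2$. Then
$$E(\rho)=\ln\frac{1-\rho}T+(2\rho-1)T,\qquad D(\rho)=(1-T)(2+2T-e^T)\big(2-(1-T)e^T\big).$$

Here $T=\hat t\ln2$ in the notation of [1], so the lower bound $\varphi_3$ of [1] has the correct exponent in this range. At $n=2r$, Theorems 4 and 6 give
$$|B_{r,2r}|\sim\frac{(r!)^2}{(\ln2)^{2r+1}\sqrt{\pi r(1-\ln2)}}.$$
This agrees with the known asymptotics of these numbers, which are the diagonal poly-Bernoulli numbers [15].

## IV. Known Estimates and Tools

Exponents of this kind are known to be governed by entropy maximization. See [8], [9] for the large deviation principle and [10] for restricted positions. We claim no novelty for the description of $E$ through (1). Knowing the exponent still leaves an uncertainty of $2^{o(n)}$.

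The closest earlier result on the subexponential factor is due to McCullagh. We do not use it.

**Theorem 7 ([11]; see also [12, Prop. 3.1]).** Let $Q$ be an $n\times n$ doubly stochastic matrix with entries $O(1/n)$ and singular values $1=s_1\ge s_2\ge\cdots$, where $s_2$ is bounded away from $1$. Then
$$\operatorname{per}(Q)\sim\frac{n!}{n^n}\prod_{i\ge2}(1-s_i^2)^{-1/2}.$$

A Fredholm-determinant version for positive kernels, of the same shape as $\Psi$, was conjectured by Pal. See [13], [14] for proofs and history. For fixed $\rho$, Theorem 7 applies to the doubly stochastic scaling of $A_{r,n}$, so that case of Theorem 15 below is essentially known. For $r=o(n)$ both hypotheses fail: the entries have order $1/r$, and $1-s_2=O(r^2/n^2)$.

The idea of estimating a permanent by repeatedly differentiating a stable polynomial is due to Gurvits [16]. A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part.

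**Lemma 8.** Let $g$ be a homogeneous, multiaffine, stable polynomial in $N$ variables with non-negative coefficients. Let $\Lambda(g)$ be the component of $\{g\ne0\}\subseteq\mathbb R^N$ that contains the open positive orthant.

(a) $\Lambda(g)$ is an open convex cone, closed under adding non-negative vectors, and $g$ has no zeros on $\Lambda(g)+i\mathbb R^N$. For $x\in\Lambda(g)$ and real $v$, we have $g(x+sv)=g(x)\prod_l(1+s\theta_l)$ with real $\theta_l$. If $v\ge0$, then all $\theta_l\ge0$.

(b) If $v\ge0$ and $\partial_vg\not\equiv0$, then $\partial_vg$ is stable and $\Lambda(\partial_vg)\supseteq\Lambda(g)$.

(c) The function $p_j=\partial_j\ln g$ has non-negative real part on $\Lambda(g)+i\mathbb R^N$. For $x\in\Lambda(g)$ and $v\ge0$, the function $s\mapsto p_j(x+sv)$ is non-increasing and convex on $s\ge0$.

*Proof:* Parts (a) and (b) are Gårding's theorems [17], with Hurwitz's theorem used when $v$ has zero coordinates.

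For (c), either $p_j=0$ or $p_j=1/(z_j-\zeta)$, where $\zeta$ is the zero of $g$ in the $j$th variable. By (a), $\operatorname{Re}\zeta<\operatorname{Re}z_j$. By stability, $s\mapsto p_j(x+sv)$ maps the upper half-plane into the closed lower half-plane. It is also finite and non-negative for $s\ge0$. Hence it is a constant plus a sum of terms $a/(s+b)$ with $a,b>0$. Compare [18]. ∎

We also use Birkhoff's theorem [19]. If all cross ratios $Z_{ab}Z_{a'b'}/(Z_{ab'}Z_{a'b})$ of a positive matrix $Z$ are at most $2$, then $Z$ maps the nonzero non-negative vectors into a set of diameter at most $\ln2$ in Hilbert's projective metric. It also contracts this metric by the factor $\tanh(\frac14\ln2)<\frac12$.

## V. New Bounds

### A. Scaling

**Lemma 9.** (a) There is a unique positive vector $u$ with $u_i\sum_ja_{ij}u_j=1$ for all $i\in[n]$, and it satisfies $\frac12\le\sqrt k\,u_i\le2$. Likewise, $U_L$ exists, is unique, and satisfies $\frac12\le U_L\le2$.

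(b) Let $u,u'$ be the solutions for the same $r$ on two intervals of integers. We allow the interval $\mathbb Z$, with the constant solution $w^{-1/2}$. If both intervals contain $i$ and have the same intersection with $[i-m,i+m]$, then
$$|\ln(u_i'/u_i)|\le Ce^{-cm/k}.$$
The same holds for $U$ on real intervals, with the constant solution $2^{-1/2}$ and the bound $Ce^{-cm}$.

*Proof:* See Appendix A. ∎

From now on, $Q\triangleq(a_{ij}u_iu_j)$. This matrix is doubly stochastic, its nonzero entries lie in $[\frac1{4k},\frac4k]$, and
$$|B_{r,n}|=\operatorname{per}(Q)\prod_iu_i^{-2}.\tag{2}$$

### B. The Permanent of the Scaled Matrix

Until Theorem 15, we assume that $k$ exceeds a suitable absolute constant. A direct row expansion degenerates in its last steps, because the degree of the polynomial falls to zero. We prevent this by adding $k$ columns.

**Definition 10.** Let $J=\{n-r,\dots,n\}$, $J'=\{n+1,\dots,n+k\}$, and $\chi=\mathbf 1_J-\mathbf 1_{J'}$. Let $v_1^\top,\dots,v_n^\top$ be the rows of the $n\times(n+k)$ matrix
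$$P\triangleq[\,Q\ \ 0\,]-\tfrac1{8k}\mathbf 1_J\chi^\top .$$
For $0\le t\le n$, define
$$g_t\triangleq\partial_{v_t}\cdots\partial_{v_1}(z_1\cdots z_{n+k}),\qquad\phi_t\triangleq\ln g_t,\qquad x_t\triangleq\mathbf 1-\sum_{i\le t}v_i .$$
Put $b_t=t+r$ if $t<n-r$, and $b_t=n+k$ otherwise. Let
$$W_t\triangleq\operatorname{supp}x_t=\{j: j\ge\min(t+1,n)-r\},\qquad V_t\triangleq W_t\cap[b_t].$$

The following facts are immediate from the definition.

- The vector $v_t$ sums to $1$. Its support is $N_t\triangleq W_{t-1}\cap[b_t]$, which contains $V_{t-1}\cup V_t$ and has at most $3k$ elements. Its nonzero entries lie in $[\frac1{8k},\frac4k]$.
- We have $x_t\ge x_n=\frac18\mathbf 1_J+\frac78\mathbf 1_{J'}$ and $\sum_{j\in V_t}x_{t,j}=b_t-t\ge r$.
- Each $g_t$ is nonzero, so Lemma 8 applies to it. It is divisible by every $z_j$ with $j>b_t$.

**Lemma 11.** It holds that
$$\operatorname{per}(Q)=(k+1)\int_{-1/8}^{7/8}g_n(x_n+s\chi)\,ds .$$

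*Proof:* Let $Q'=Q-\frac1{8k}\mathbf 1_J\mathbf 1_J^\top$. Let $Y_m$ be $(8k)^{-m}$ times the sum of the permanents obtained from $Q'$ by deleting $m$ rows and $m$ columns indexed by $J$. Then $\operatorname{per}(Q)=\sum_mm!\,Y_m$. With $y=s+\frac18$, sorting terms by the number of rows assigned to $J'$ gives
$$g_n(x_n+s\chi)=\sum_mY_m\frac{k!}{(k-m)!}\,y^m(1-y)^{k-m}.$$
The beta integral completes the proof. ∎

The matrix $P^\top P$ is irreducible and has row sums $\mathbf 1-x_n$, so $I-P^\top P$ is positive definite. We may therefore define
$$e_t\triangleq\nabla\phi_t(x_t)-\mathbf 1,\qquad H_t\triangleq-\nabla^2\phi_t(x_t),\qquad\Gamma_t\triangleq\Big(I-\sum_{i\le t}v_iv_i^\top\Big)^{-1},$$
each subsequently restricted to the coordinates in $W_t$. The first two are defined once $x_t\in\Lambda(g_t)$. Both $e_t$ and $H_t-\Gamma_t$ are supported on $V_t$.

The next lemma adapts the barrier method of Marcus, Spielman, and Srivastava [18].

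**Lemma 12.** There is an absolute $c_0>0$ with the following property. If $x_s\in\Lambda(g_s)$ and $\|e_s\|\le1$ for all $s<t$, then $x_t-c_0\mathbf 1_{W_t}\in\Lambda(g_t)$.

*Proof:* See Appendix B. ∎

Call a vector $h_t$ *admissible* if its support is $N_t$, its nonzero entries lie in $[c/k,C/k]$, and $x_t^\top h_t=1$. We regard $M_t\triangleq I+h_tv_t^\top$ as a map $\mathbb C^{V_{t-1}}\to\mathbb C^{V_t}$: extend by zero, multiply, and restrict. On these coordinates, $M_t^\top x_t=x_{t-1}$.

**Lemma 13.** Let $h_{s+1},\dots,h_t$ be admissible, and put $\Pi=M_t\cdots M_{s+1}$ and $\vartheta=e^{-c(t-s)/k}$.

(a) For every $y$, $\|\Pi y\|\le C\|y\|$. If $x_s^\top y=0$, then $\|\Pi y\|\le C\vartheta\|y\|$.

(b) For every $\xi$, $\Pi^\top\xi=\lambda x_s+\zeta$ with $|\lambda|\le C\|\xi\|$ and $\|\zeta\|\le C\vartheta\|\xi\|$.

*Proof:* See Appendix C. ∎

**Lemma 14.** For all $t$, we have $x_t-c_0\mathbf 1_{W_t}\in\Lambda(g_t)$, $\|e_t\|=O(1/k)$, $\|H_t\|=O(1)$, and $\|H_t-\Gamma_t\|=O(1/k)$. Moreover, for $t\ge1$,
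$$I_t\triangleq\phi_t(x_t)-\phi_{t-1}(x_{t-1})=-1-\tfrac12\ln(1-v_t^\top\Gamma_{t-1}v_t)+O(k^{-2}).\tag{3}$$
Let $\Omega_t(\varepsilon)$ be the complex polydisc of radius $\varepsilon$ about $x_t$ in the coordinates $W_t$. On $\Omega_t(c_0/4)$,
$$|\partial_{a_1}\cdots\partial_{a_m}\partial_j\phi_t|\le C\|a_1\|\cdots\|a_m\|\tag{4}$$
for $j\in W_t$, $0\le m\le3$, and vectors $a_i$ supported on $W_t$.

*Proof:* See Appendix D. ∎

**Theorem 15.** For all $1\le r<n$,
$$\operatorname{per}(Q)=\sqrt{2\pi n}\,e^{-n}\,{\det}'(I-Q^2)^{-1/2}\cdot e^{O(n/r^2)}.$$

*Proof:* For bounded $r$, both sides are $e^{O(n)}$. Here we use the matrix-tree theorem, which gives $\prod_i(Q^2)_{i,i+1}\le\det'(I-Q^2)\le1$.

For large $r$, summing (3) and applying the matrix determinant lemma gives
$$\phi_n(x_n)=-n-\tfrac12\ln\det(I-P^\top P)+O(n/k^2).$$

Put $\psi(s)=\phi_n(x_n+s\chi)-\phi_n(x_n)$, which is concave on $(-\frac18,\frac78)$ by Lemma 8(a). Put $\nu=\chi^\top\Gamma_n\chi$, so that $2k\le\nu\le Ck$. By Lemma 14, $\psi'(0)=\chi^\top e_n=O(1)$ and $\psi''(0)=-\nu+O(1)$, and the next two derivatives are $O(k)$ near $0$. Thus
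$$\psi(y/\sqrt\nu)=-\tfrac12y^2+k^{-1/2}(a y+a'y^3)+O\big((y^2+y^4)/k\big)$$
near $0$, with bounded $a,a'$. In Laplace's method the odd term integrates to zero, and concavity controls the tails. Hence $\int e^\psi=\sqrt{2\pi/\nu}\,(1+O(1/k))$.

By Lemma 11, it remains to prove
$$\nu\det(I-P^\top P)=\frac{k^2}n\,{\det}'(I-Q^2).$$
The left side is $\|\chi\|_2^2=2k$ times the determinant of the compression of $I-P^\top P$ to $\chi^\perp$. On $\chi^\perp$, the matrix $P$ acts as $[\,Q\ 0\,]$. Zero-sum vectors supported on $J'$ contribute eigenvalues $1$. Their orthogonal complement in $\chi^\perp$ consists of the vectors $(y,\,k^{-1}(\mathbf 1_J^\top y)\mathbf 1_{J'})$ with $y\in\mathbb R^n$. With $X=\mathbf 1_J\mathbf 1_J^\top/k$, the determinant of the compression is therefore
$$\frac{\det(I-Q^2+X)}{\det(I+X)}=\frac k{2n}\,{\det}'(I-Q^2).\qquad∎$$

### C. Passage to the Continuum

**Lemma 16.** For all $1\le r<n$,
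$$-2\sum_i\ln u_i=n\ln n+nE(\varrho)+O(n/r^2),\qquad\ln{\det}'(I-Q^2)=\ln D(\varrho)+O(n/r^2).$$
Furthermore, $\ln D(1/L)=-\gamma L+o(L)$ as $L\to\infty$.

*Proof:* See Appendix E. ∎

Theorem 4 follows from (2), Theorem 15, Lemma 16, and Stirling's formula. Theorem 6 is proved in Appendix H.

### D. Arbitrarily Long Permutations

We need two further estimates. The first is useful for $n\le k^5$, and the second for $n\ge k^5$.

**Lemma 17.** For every sufficiently large $r$ there is a real number $a_r$ such that
$$\ln|B_{r,n}|=a_r+n\ln\mu_r+O(nk^{-6})\qquad\text{for all }n\ge Ck\ln k .$$

*Proof:* See Appendix F. ∎

**Lemma 18.** For every $r\ge1$ there is a real number $a_r'$ such that
$$\ln|B_{r,n}|=a_r'+n\ln\mu_r+O\big(2^{-n/(34r^4)}\big)\qquad\text{for all }n\ge34r^4 .$$

*Proof:* See Appendix G. ∎

*Proof of Theorem 5:* Put $L=2n/w$ and
$$F(L)\triangleq\int_0^L\ln(\sqrt2\,U_L),\qquad G(L)\triangleq\frac12\ln\frac{\pi L}{D(1/L)}-\frac{\gamma L}2 .$$
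Stirling's formula gives
$$\ln\Psi(r,n)+n\kappa_r=n\ln\mu_r+\tfrac12\ln w-wF(L)+G(L)+O(1/n).\tag{5}$$

For $L'\ge L$, use Lemma 9(b) to compare $U_{L'}$ with $U_L$ on $[0,L/2]$, and with $2^{-1/2}$ on $[L/2,L'/2]$. By reflection symmetry, $F(L')-F(L)=O(e^{-cL})$. Thus $F(L)=\beta+O(e^{-cL})$ for some $\beta$. Also $G(L)=o(L)$ by Lemma 16. Dividing (5) by $n$, letting $n\to\infty$, and using Theorem 4 proves (a).

Now let $r$ be large. Taking $n=k^5$ in Lemmas 17 and 18 gives $a_r'=a_r+O(1/k)$. Consequently, for a large absolute $K$,
$$\ln|B_{r,n}|=a_r+n\ln\mu_r+O(1/w)\qquad\text{whenever }L\ge K\ln w .\tag{6}$$
Enlarge $K$ so that $wF(L)=\beta w+O(1/w)$ in this range. Put $G_w=a_r-\frac12\ln w+\beta w$. Comparing (6) with (5), Theorem 4, and (a) gives
$$G(L)=G_w+O(L/w)\qquad\text{for }L\in\tfrac2w\mathbb Z,\ \ L\ge K\ln w .\tag{7}$$

For odd $w'\in[w,3w]$, apply (7) to both $w$ and $w'$, with $L$ the least even integer exceeding $K\ln(3w)$. This gives $G_{w'}-G_w=O(\ln w/w)$. Hence $G_w=\ln C_0+O(\ln w/w)$ for some $C_0>0$. Together with (6), this proves (c) for large $r$.

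For $L\le K\ln w$, part (b) follows from Theorem 4 and (a). For larger $L$, apply (7) with the largest $w'=3^jw$ satisfying $K\ln w'\le L$. This is allowed because $L\in\frac2{w'}\mathbb Z$. Since $L=O(\ln w')$, we get $G(L)=\ln C_0+O(\ln w/w)$. Now (5) and (6) give (b).

For each of the finitely many remaining $r$, the same choice of $w'$ shows that $G$ is bounded on $\frac2w\mathbb Z\cap(1,\infty)$. Parts (b) and (c) then follow from (5) and Lemma 18. ∎

## VI. Conclusion and Outlook

### A. Implications of the New Bounds

The ball-packing, Gilbert–Varshamov, and covering bounds of [3], [4] depend on the quotient $n!/|B_{r,n}|$. For a fixed normalized radius, Theorem 4 evaluates this quotient as
$$\sqrt{D(\varrho)}\,e^{-nE(\varrho)}\big(1+O(1/n)\big).$$

The best lower bound available from the scaling method of [1] is $n!\,n^{-n}\prod_iu_i^{-2}$. It falls short of $|B_{r,n}|$ by the factor $D(\varrho)^{-1/2}e^{O(n/r^2)}$, which is bounded for fixed $\rho$. The Bethe permanent, suggested in [1] as a possible source of better bounds, can therefore gain at most a constant factor over this optimum in that regime.

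### B. Open Problems

We have not evaluated $C_0$, or $D(\rho)$ for $\rho<\frac12$, in closed form. We also do not know whether the logarithm in Theorem 5(b) is needed. Further terms in the expansion of $\kappa_r$ would allow $\mu_r$ to be eliminated from the formula for radii below $\sqrt n$.

## Appendix A. Proof of Lemma 9

(a) The equations say that $\ln u$ is a critical point of
$$\mathcal F(\xi)=\sum_{i,j}a_{ij}e^{\xi_i+\xi_j}-2\sum_i\xi_i .\tag{8}$$
Since $a_{ii}=1$, this function is strictly convex and coercive. This gives existence and uniqueness.

Call $k$ consecutive indices a *block*. If $u$ sums to $S$ on a block, then $u_i\le1/S$ there, so $S\le\sqrt k$. The support of each row is covered by two blocks, so $u_i\ge1/(2\sqrt k)$. That support has at least $k$ elements, so $u_i\le2/\sqrt k$. The same argument with unit intervals bounds $U_L$.

Since $|1/u_{i+1}-1/u_i|\le2/\sqrt k$, the functions $i/k\mapsto\sqrt k\,u_i$ are uniformly Lipschitz. A subsequential limit as $k\to\infty$ and $n/k\to L$ provides $U_L$. Its uniqueness follows from (b) with $m\to\infty$.

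(b) Let $\xi=\ln(u'/u)$, which is bounded. Where the neighborhoods of $i$ in the two intervals agree, we have $-\xi_i=\ln\sum_jq_{ij}e^{\xi_j}=(R\xi)_i$, with
$$R_{ij}=\int_0^1\frac{q_{ij}e^{\theta\xi_j}}{\sum_lq_{il}e^{\theta\xi_l}}\,d\theta .$$
These rows are stochastic. Both $R_{ij}$ and $(R^2)_{ij}$ are at least $c/k$ for $|i-j|\le r$. Hence the identity $2\xi=(R^2-R)\xi$ gives
$$|\xi_i|\le(1-c)\max_{|j-i|\le2r}|\xi_j|$$
wherever the intervals agree within distance $2r$. Iterating proves the claim. The proof for $U$ is identical. ∎

## Appendix B. Proof of Lemma 12

Let $m=\lfloor k/2000\rfloor$. Call $j\in W_t$ *old* if $j\le t-r+m$ and $j<n-r$. Old coordinates satisfy $x_{t,j}\le4m/k$. The other coordinates of $W_t$ satisfy $x_{t,j}\ge m/(8k)$. If $t\le m$, then every coordinate is in $W_t$ and none is old, so the claim is clear.

Otherwise, put $s=t-m$ and
$$y_s=x_s+250\cdot\mathbf 1_{\{j>t-r+m\}},\qquad y_i=y_{i-1}-41v_i\quad(s<i\le t).$$
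By Lemma 8(c), $\partial_j\phi_s(y_s)\le2$ for $j\in W_s$. For $j>t-r+m$, multiaffinity gives $\partial_j\phi_s(y_s)\le1/250$. At most $2m$ coordinates of $W_s$ satisfy $j\le t-r+m$. Therefore
$$\partial_{v_i}\phi_s(y_s)\le\frac{16m}k+\frac1{250}<\frac1{82}\qquad(s<i\le t).$$

We show by induction that $y_i\in\Lambda(g_i)$ and $\nabla\phi_i(y_i)\le\nabla\phi_{i-1}(y_{i-1})$. Write $\phi=\phi_{i-1}$, $p_j=\partial_j\phi$, and $v=v_i$. The numbers $\theta_l$ of Lemma 8(a) at $y_{i-1}$ sum to $\partial_v\phi(y_{i-1})\le1/82$. Thus $1-41\theta_l\ge\frac12$ for all $l$. It follows that $y_i\in\Lambda(g_{i-1})\subseteq\Lambda(g_i)$ and $0<\partial_v\phi(y_i)\le1/41$. Monotonicity and convexity now give
$$\partial_j\phi_i(y_i)=p_j(y_i)+\frac{\partial_vp_j(y_i)}{\partial_v\phi(y_i)}\le p_j(y_i)+41\,\partial_vp_j(y_i)\le p_j(y_{i-1}).$$

The final point $y_t$ is at most $251$ in every coordinate, and is non-positive outside $W_t$. An old coordinate lies in the support of all $m$ rows, so it satisfies
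$$y_{t,j}\le\frac{4m}k-\frac{40m}{8k}=-\frac mk .$$
Hence $\frac m{502\cdot8k}\,y_t\le x_t-c_0\mathbf 1_{W_t}$ for an absolute $c_0>0$. Lemma 8(a) completes the proof. ∎

## Appendix C. Proof of Lemma 13

It suffices to consider real vectors. We prove (a) for both $\|\cdot\|$ and $\|\cdot\|_1$. Part (b) then follows by duality, because the distance from $\Pi^\top\xi$ to the line spanned by $x_s$ is
$$\max\{\xi^\top\Pi y:\ \|y\|_1=1,\ x_s^\top y=0\}.$$
The bound on $\lambda$ uses $\|x_s\|\ge c$ on $V_s$.

Each $M_i$ has norm $1+O(1/k)$ in both norms, so we may assume $t-s\ge3k$. Put
$$y_i=M_i\cdots M_{s+1}y,\qquad\alpha_i=v_i^\top y_{i-1},\qquad|y_i|_*=\sum_jx_{i,j}|y_{i,j}| .$$
The maps $M_i$ are non-negative and preserve the mass $x_i^\top y_i$. Hence $|y_i|_*$ is non-increasing. Moreover,
$$y_i=y+\sum_{s<l\le i}\alpha_lh_l\ \text{ on }W_i,\qquad\alpha_i=v_i^\top y+\sum_{s<l<i}(v_i^\top h_l)\,\alpha_l .\tag{9}$$
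Here $0\le v_i^\top h_l\le C/k$. If $0<i-l\le r$, then $|N_i\cap N_l|\ge k$, so $v_i^\top h_l\ge c/k$.

*Smoothing.* Suppose $t=s+3k$. Gronwall's inequality applied to (9) gives
$$\sum_i|\alpha_i|\le C\sum_iv_i^\top|y|\le C|y|_* .$$
Since $V_s\cap V_t=\emptyset$, it follows that $\|y_t\|\le C|y|_*/k$.

*Contraction.* This is Doeblin's argument. Suppose $t=s+5r$, $y\ge0$, and $|y|_*=1$. Then $\sum_{s<l\le s+2r}v_l^\top y=1$. For each such $l$ and each $i\in(t-r,t]$, the difference $i-l$ has at least $cr^5$ compositions into six parts from $[r]$. Iterating (9) six times gives $\alpha_i\ge c/k$ for these $i$.

Hence $y_{t,j}\ge c/k$ for $t-r<j\le t$, and this common lower bound has mass at least $c$. Applying it to the positive and negative parts of a vector of mass zero gives $|y_{s+5r}|_*\le(1-c)|y|_*$.

In general, apply the contraction repeatedly, and apply smoothing on the last $3k$ steps. This gives $\|y_t\|\le C|y|_*/k$, with an extra factor $\vartheta$ if the mass is zero. Since $|y|_*\le\|y\|_1$ and $|V_i|\le3k$, both versions of (a) follow. ∎

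## Appendix D. Proof of Lemma 14

*Derivative bounds.* Suppose that $x_t-c_0\mathbf 1_{W_t}\in\Lambda(g_t)$ and $\|e_t\|\le k^{-1/2}$. For $j\in W_t$, the function $\partial_j\phi_t$ has non-negative real part on $\Omega_t(c_0)$ and is at most $2$ at the center. Carathéodory's inequality, applied on complex lines through the center, bounds it by $6$ on $\Omega_t(c_0/2)$. Cauchy's estimates then give (4), and in particular $\|H_t\|\le C$.

Euler's identity gives
$$x_t^\top e_t=0,\qquad H_tx_t=\mathbf 1+e_t .\tag{10}$$
These two identities need only $x_t\in\Lambda(g_t)$.

*One step.* Assume the two hypotheses above at time $t-1$. Write
$$\phi=\phi_{t-1},\quad p_j=\partial_j\phi,\quad v=v_t,\quad\sigma=\partial_v\phi,\quad H=H_{t-1},\quad\delta=v^\top e_{t-1}.$$
Then $\sigma(x_{t-1})=1+\delta$, and $|\sigma-1|\le\frac12$ on a polydisc of absolute radius. Since $\phi_t=\phi+\ln\sigma$ and $\|v\|\le4/k$, Taylor's formula and (4) give, on a smaller such polydisc,
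$$\phi_t(z-v)=\phi-\sigma+\ln\sigma+(\tfrac12-\sigma^{-1})\,\partial_v\sigma+O(k^{-2}),$$
$$\partial_j\phi_t(z-v)=p_j+(\sigma^{-1}-1)\,\partial_vp_j+O(k^{-2}).$$
The right sides are evaluated at $z$. The remainders are holomorphic, so Cauchy's estimates allow us to differentiate them. At $z=x_{t-1}$ we obtain, on $W_t$ and in the norm $\|\cdot\|$,
$$e_t=e_{t-1}+\delta Hv+O(k^{-2}),\tag{11}$$
$$H_t=H+Hvv^\top H+O(|\delta|/k+k^{-2}),\tag{12}$$
$$I_t=-1+\tfrac12v^\top Hv+O(\delta^2+k^{-2}).\tag{13}$$

The entries of $H$ are non-negative by Lemma 8(c), and $H_{jj}=p_j^2$ by multiaffinity. By (10), $x_t^\top Hv=1+\delta+O(1/k)$. Hence $h_t\triangleq Hv/(x_t^\top Hv)$ is admissible.

*The gradient.* We prove the two hypotheses by induction, starting from $e_0=0$. If they hold before time $t$, then Lemma 12 gives the first one at time $t$. For $s\le t$, (11) says that
$$e_s=M_se_{s-1}+f_s,\qquad\|f_s\|=O(k^{-2}).$$
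By (10), $x_s^\top f_s=0$. Lemma 13(a) therefore gives
$$\|e_t\|\le Ck^{-2}\sum_{s\le t}e^{-c(t-s)/k}=O(1/k).$$
For large $k$ this closes the induction. In particular, $\delta=O(1/k)$ at every step.

*The Hessian.* Put $\Delta_t=H_t-\Gamma_t$, so that $\Delta_0=0$. Since $\Gamma_tx_t=\mathbf 1$, we have $\Delta_tx_t=e_t$. Assume inductively that $\|\Delta_s\|\le k^{-1/2}$ for $s<t$. The Sherman–Morrison formula gives, for $s\le t$,
$$\Gamma_s=\Gamma_{s-1}+\Gamma_{s-1}v_sv_s^\top\Gamma_{s-1}+O(k^{-2})\quad\text{on }W_s .$$
Subtracting this from (12), and using $\|v_sv_s^\top\|\le4/k$, we get
$$\Delta_s=M_s\Delta_{s-1}M_s^\top+R_s,\qquad\|R_s\|=O(k^{-2}).$$
Multiplying by $x_s$ shows that $R_sx_s=f_s$. In the notation of Lemma 13,
$$\Pi R_s\Pi^\top\xi=\lambda\Pi f_s+\Pi R_s\zeta=O(\vartheta k^{-2}\|\xi\|).$$
Summing over $s$ gives $\|\Delta_t\|=O(1/k)$, which closes this induction. Finally, $v^\top\Delta_{t-1}v=O(k^{-2})$, so (13) gives (3). ∎

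## Appendix E. Proof of Lemma 16

*The scaling vector.* Let $L=2n/w$, $U=U_L$, and $h=2/w$. Differentiating the integral equation gives
$$(1/U)'(x)=U(x+1)1_{x<L-1}-U(x-1)1_{x>1}.$$
Thus $U$ is Lipschitz, and so is $U'$ apart from at most two jumps. The constants are absolute.

Divide $[0,L]$ into $n$ cells of length $h$. Let $m_i$ be the midpoint of cell $i$, let $\bar U_i$ be the mean of $U$ on it, and put $\tilde u_i=\sqrt h\,\bar U_i$. The cells $j$ with $|j-i|\le r$ fill exactly $[m_i-1,m_i+1]\cap[0,L]$. Hence
$$\tilde u_i\sum_ja_{ij}\tilde u_j=\bar U_i/U(m_i)\triangleq1+\epsilon_i .$$
Here $\epsilon_i=O(h^2)$, except in at most two cells, where $\epsilon_i=O(h)$.

The gradient of (8) at $\ln\tilde u$ is $2\epsilon$. On every block, $\sum_{i,j}(y_i+y_j)^2\ge2k\sum_iy_i^2$. Covering $[n]$ by blocks, with each index in at most two, shows that the Hessian of (8) is at least $cI$ on the segment from $\ln u$ to $\ln\tilde u$. Therefore
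$$\|\ln u-\ln\tilde u\|_2^2=O(nh^2),\qquad\mathcal F(\ln\tilde u)-\mathcal F(\ln u)=O(nh^2).$$
We also have $\sum_i\epsilon_i=O(nh^2)$ and $\sum_i\ln\bar U_i=h^{-1}\int\ln U+O(nh^2)$. Consequently,
$$-2\sum_i\ln u_i=-n\ln h-\frac2h\int_0^L\ln U+O(nh^2),$$
which is the first claim.

*A comparison of determinants.* Consider symmetric stochastic kernels $q$ on $[0,L]^2$, $L\ge1$, such that $0\le q\le C$, $q=0$ for $|x-y|>2$, and $q\ge c$ for $|x-y|\le\frac12$. We claim that any two such kernels, with operators $Q_0$ and $Q_1$, satisfy
$$|\ln{\det}'(I-Q_1^2)-\ln{\det}'(I-Q_0^2)|\le C\|q_1-q_0\|_{L^1}.\tag{14}$$

Let $q$ be a convex combination of $q_0$ and $q_1$, with operator $\mathcal Q$. Put $\dot q=q_1-q_0$ and $q_x=q(x,\cdot)$. Let $\mathcal G$ be the inverse of $I-\mathcal Q^2$ on mean-zero functions, extended by zero on constants.

The kernel of $\mathcal Q^2$ is at least $c$ for $|x-y|\le\frac12$. By chaining overlapping intervals, every interval $Y\subseteq[0,L]$ of length at most $6$ satisfies
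$$\min_\lambda\int_Y(g-\lambda)^2\le C\langle g,(I-\mathcal Q^2)g\rangle .$$
By duality, $\langle f,\mathcal Gf\rangle\le C$ for $f=q_x-q_y$ with $|x-y|\le2$.

The derivative of the log-determinant along the segment is $-2\operatorname{tr}(\mathcal G\mathcal Q(Q_1-Q_0))$. On mean-zero functions, $\mathcal G=I+\mathcal Q^2\mathcal G$. Since $\dot q$ has zero marginals, the trace equals
$$\iint\dot q(x,y)\Big[q(x,y)-\tfrac12\big\langle q_x-q_y,\ \mathcal G\mathcal Q(q_x-q_y)\big\rangle\Big]dx\,dy .$$
The bracket is bounded on the support of $\dot q$, because $|\langle f,\mathcal G\mathcal Qf\rangle|\le\langle f,\mathcal Gf\rangle$. This proves (14).

*Applications.* Let $q_0=U(x)U(y)1_{|x-y|\le1}$. First take for $q_1$ the step kernel with values $a_{ij}u_iu_j/h$, whose nonzero eigenvalues are those of $Q$. Then
$$\|q_1-q_0\|_{L^1}\le C\big(Lh+h\|\ln u-\ln\tilde u\|_1\big)=O(nh^2),$$
which proves the second claim.

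Next take
$$q_1=\tfrac12\big(1_{|x-y|\le1}+1_{x+y\le1}+1_{x+y\ge2L-1}\big),$$
the continuous form of a matrix used in [6] and [1]. Lemma 9(b) gives $\|q_1-q_0\|_{L^1}=O(1)$. The eigenfunctions of $q_1$ are $\cos(\pi mx/L)$, so
$$\ln D(1/L)=\sum_{m\ge1}\ln\Big(1-\frac{\sin^2(\pi m/L)}{(\pi m/L)^2}\Big)+O(1).$$
After division by $L$, the sum is a Riemann sum converging to $-\gamma$. ∎

## Appendix F. Proof of Lemma 17

We compare the constructions of Definition 10 for two lengths and the same $r$. The second is marked by primes, and its indices may be shifted. Suppose that, on some interval of times, the sets $V_t$ and $N_t$ coincide, and that $v_t-v_t'$ and $x_t-x_t'$ are $O(k^{-9})$ on them.

Let $d_t=\phi_t'-\phi_t$, viewed as a function of the variables in $V_t$. Earlier variables are set to $0$ and later ones to $1$. Both polynomials then have degree $b_t-t$, so $d_t$ is invariant under scaling. Put
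$$\omega_t(\varepsilon)\triangleq\sup_{\|\xi\|\le\varepsilon}|d_t(x_t+\xi)-d_t(x_t)|,$$
where $\xi$ is complex. By (4), $\omega_t(c_0/8)\le Ck$.

*Claim.* There is an absolute $\varepsilon>0$ such that $\omega_t(\varepsilon)\le k^{-6}$ after the first $Ck\ln k$ steps of the interval. If the interval starts at time $0$ of both constructions, this bound holds throughout.

To prove the claim, write $v=v_t$. The recursions for $\phi_t$ and $\phi_t'$ give
$$d_t=d_{t-1}+a\,\partial_vd_{t-1}+O(k^{-8}),\qquad a=\int_0^1\frac{d\theta}{(1-\theta)\partial_v\phi_{t-1}+\theta\,\partial_v\phi'_{t-1}} .$$
By Taylor's formula,
$$d_t(z)=d_{t-1}\big(z+a(z)v\big)+O\big(k^{-8}+\sup|\partial_v^2d_{t-1}|\big),\tag{15}$$
where the supremum is over the segment between the two points.

Lemma 14 gives $a(x_t+\xi)=1+h_t^\top\xi+O(1/k+\|\xi\|^2)$. Here $h_t$ is now the admissible multiple of $(H_{t-1}+H_{t-1}')v$. Thus the map $z\mapsto z+a(z)v$ sends $x_t+\xi_t$ to $x_{t-1}+\xi_{t-1}$, where
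$$\xi_{t-1}=M_t^\top\xi_t+O(k^{-2}+\|\xi_t\|^2/k).$$

Choose $N=O(k)$ so that Lemma 13(b) gives $\|\zeta\|\le\|\xi\|/16$ over $N$ steps. Let $\varepsilon$ be small, let $k$ be large in terms of $\varepsilon$, and let $\|\xi_t\|\le\varepsilon$. All products of the $M_i^\top$ are bounded. Hence the next $N$ iterates have norm at most $C_1\varepsilon$, with $C_1\ge1$ independent of $\varepsilon$, and
$$\xi_{t-N}=\lambda x_{t-N}+\zeta+O(\varepsilon^2+1/k).$$
After division by $1+\lambda$, the final point is within $\varepsilon/4$ of $x_{t-N}$.

Apply (15) along the trajectories starting at $x_t+\xi_t$ and at $x_t$. Scale invariance, the Schwarz lemma, and Cauchy's estimates give
$$\omega_t(\varepsilon)\le\tfrac12\omega_{t-N}(\varepsilon)+Ck^{-7}+\frac C{\varepsilon^2k}\max_{t-N\le i<t}\omega_i(2C_1\varepsilon).\tag{16}$$
Hadamard's three-circles theorem, applied on complex lines, gives
$$\omega_i(2C_1\varepsilon)\le\omega_i(\varepsilon)^{1-\theta}(Ck)^\theta,\qquad\theta=\frac{\ln(2C_1)}{\ln(c_0/(8\varepsilon))}.$$
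Fix $\varepsilon$ so small that $\theta\le1/14$.

If $B\ge k^{-6}$ bounds $\omega_i(\varepsilon)$ at the $N$ times preceding $t$, then (16) gives
$$\omega_t(\varepsilon)\le\big(\tfrac12+O(k^{-1/2})\big)B\le\tfrac34B .$$
Starting from $B=Ck$, we reach $k^{-6}$ after $O(\ln k)$ blocks of $N$ steps. If both constructions start at time $0$, then $d_0=0$. For $t<N$ we stop the trajectories at time $0$ and obtain (16) without its first term, so we may take $B=k^{-6}$ from the start. This proves the claim.

Whenever the claim holds at time $t-1$, (15) and (4) give $I_t'-I_t=O(k^{-6})$. If it holds at a common final time, then the two integrals $\int e^\psi$ in the proof of Theorem 15 have ratio $1+O(k^{-6})$, because the range $|s|>\varepsilon$ contributes only $e^{-ck}$.

By (2) and Lemma 11,
$$\ln|B_{r,n}|=\sum_{t=1}^n(I_t-2\ln u_t)+\ln\Big((k+1)\int e^\psi\Big).$$
Let $m=\lceil Ck\ln k\rceil$ with $C$ large, and compare a length $n\ge6m$ with the length $6m$ in three ways.

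1. For $t\le3m$, align the left ends and use the times $[0,3m]$.
2. For $3m<t\le n-3m$, align $t$ with $3m$ and use the times $[t-m,t]$.
3. For $t>n-3m$, and for the integral, align the right ends and use the times $[n-4m,n]$.

In each case, Lemma 9(b) shows that the relevant entries of the scaling vectors have ratio $1+O(k^{-9})$. The claim therefore applies. With $\eta=I'_{3m}-2\ln u'_{3m}$, we obtain
$$\ln|B_{r,n}|=\ln|B_{r,6m}|+(n-6m)\eta+O(nk^{-6}).$$
Letting $n\to\infty$ gives $\eta=\ln\mu_r+O(k^{-6})$, and the lemma follows. ∎

## Appendix G. Proof of Lemma 18

We use an uncrossing argument. Drogin and Hernández [20] use a closely related one for the cycles of a single permutation.

Extend permutations by the identity outside $[n]$. The state at time $t$ records which $r$ columns of $(t-r,t+r]$ are used by rows $i\le t$. Let $Z$ be the transfer matrix on these states, viewed as $r$-subsets of $(-r,r]$. Then $|B_{r,n}|=Z^n(S_0,S_0)$, where $S_0=(-r,0]$.

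Let $N=34r^4$. The entry $Z^N(S,X)$ counts the bijections
$$f:[N]\to\big((-r,N-r]\setminus S\big)\cup(N+X)$$
with $|f(i)-i|\le r$. It is positive, because the increasing bijection qualifies.

Consider a pair $(f,f')$ counted by $Z^N(S,X)Z^N(S',X')$. For each row $i$, draw an arc from $f'(i)$ to $f(i)$. The arcs form cycles and paths. The endpoints of the paths lie in the two zones $(-r,r]$ and $(N-r,N+r]$. Call the pair *crossing* if some path joins the two zones.

For a non-crossing pair, exchange $f$ and $f'$ along the paths whose endpoints lie in the right zone. This maps such pairs injectively to pairs counted by $Z^N(S,X')Z^N(S',X)$.

Now take a crossing pair. The left zone contains equally many sources and sinks. Hence there is a path $\pi$ from left to right and a path $\pi'$ from right to left. Read both from their left endpoints. For an integer $z\in[r,N-r]$, let $i$ and $i'$ be the rows at which they first pass beyond $z$. Then
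$$f'(i)\le z<f(i),\qquad f(i')\le z<f'(i').$$
If $i<i'$, exchange $f(i)$ and $f(i')$. Otherwise, exchange $f'(i)$ and $f'(i')$. In either case we sort an inverted pair of values, so displacements remain at most $r$.

In the new pair, the path starting at the source of $\pi$ has its maximum in $(z-2r,z]$. Given the new pair, there are at most $2r$ choices for this source, then $2r$ choices for $z$, and then $(2r)^2$ choices for $i,i'\in(z-r,z+r]$. These choices determine the old pair. The proportion of crossing pairs is therefore at most
$$\frac{16r^4}{N-2r+1}\le\frac12 .$$

It follows that all cross ratios of $Z^N$ are at most $2$. By Birkhoff's theorem, for $n\ge N$ every column of $Z^n$ is within projective distance $O(2^{-n/N})$ of the right Perron vector. Pairing the column with the left Perron vector fixes its scale as a constant times $\mu_r^n$. This proves the lemma. ∎

## Appendix H. Proof of Theorem 6

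Let $a=1-\rho$ and $u_0^2=Te^{-T}/a$. Define $u(x)=u_0e^{T(1-x/a)}$ on $[0,a]$, $u=u_0$ on $[a,1-a]$, and $u(1-x)=u(x)$. This is the continuous form of the scaling in [1, Def. 17]. The equation for $T$ gives $\int_0^1u=1/u_0$, and direct integration then verifies (1). Integrating $\ln u$ gives the formula for $E$.

The operator $Q_\rho$ is similar to
$$\mathcal Kf(x)=\int_{|y-x|\le\rho}u(y)^2f(y)\,dy .$$
Let $\mathcal K_\pm$ be its restrictions to the functions that are even or odd about $\frac12$, viewed on $[0,\frac12]$. Then
$$\mathcal K_\pm f(x)=\mathcal K_\pm f(a/2)\pm\mathcal Vf(x),\qquad\mathcal Vf(x)=\int_{a/2}^{\min(x,a)}u(a-y)^2f(a-y)\,dy .$$
The operator $\mathcal V$ is of Volterra type, so $\det(I-z^2\mathcal V^2)=1$. Put $f_z=(I-z\mathcal V)^{-1}1$. The function $(I-z\mathcal K_\pm)f_{\pm z}$ is a constant, which we call $d_\pm(z)$. The rank-one determinant formula gives
$$\det(I-z^2\mathcal K_\pm^2)=d_\pm(z)\,d_\pm(-z).$$

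Write $x=a(\frac12+s)$ with $|s|\le\frac12$. In this variable, $f_z'(s)=zTe^{2Ts}f_z(-s)$ and $f_z(0)=1$. With $\omega^2=1-z^2$, the solution is
$$f_z(s)=e^{Ts}\Big(\cosh(T\omega s)+(z-1)\frac{\sinh(T\omega s)}\omega\Big).$$

In the variable $x$, we have
$$\mathcal K_-f(a)=0,\qquad2\mathcal K_+f(0)-\mathcal K_+f(a)=u_0^2\int_a^{1-a}f .$$
Also $(1-2a)u_0^2=2e^{-T}-1$, and $f_z$ is constant on $[a,\frac12]$. Returning to the variable $s$, these identities give
$$d_-(z)=f_{-z}(\tfrac12),\qquad d_+(z)=2f_z(-\tfrac12)-\big(1+z(2e^{-T}-1)\big)f_z(\tfrac12).$$
Evaluating at $z=\pm1$, we find $d_+(1)=0$ and
$$d_-(1)\,d_-(-1)=e^T(1-T),$$
$$d_+'(1)=-e^{-T/2}(2+2T-e^T),\qquad d_+(-1)=2e^{-T/2}\big(2-(1-T)e^T\big).$$
Finally,
$$D(\rho)=\lim_{z\to1}\frac{\det(I-z^2Q_\rho^2)}{1-z^2}=-\tfrac12\,d_+'(1)\,d_+(-1)\,d_-(1)\,d_-(-1),$$
which is the stated product. ∎
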